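# Minimax Small Area Causal Inference under Arbitrary Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Zhang and Jiang (2026) proved that the empirical best predictor (EBP) of an area-specific causal effect is asymptotically optimal in mean squared prediction error (MSPE). They assume many areas, bounded area sample sizes and covariates, nondegenerate information, and interior variance components. We remove these conditions and determine the best possible excess MSPE. For every design and every area, we characterize the minimax excess MSPE up to a universal constant, and we construct one EBP that attains it in all areas, in finite samples. Explicit rates follow for arbitrarily unbalanced samples. Maximum likelihood does not have this property: one large area can cost it a logarithmic factor, or destroy its asymptotic optimality. Under the classical conditions, the new EBP can be chosen to equal the likelihood-based one with probability tending to one.

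**Keywords:** empirical best prediction, linear mixed model, maximum likelihood, minimax regret, MSPE, small area, variance components

## 1 Introduction

The effect of a treatment often differs between subpopulations, and a sample may contain few units from each of them. Small area causal inference treats the average difference of potential outcomes in each subpopulation as a quantity to be predicted. Under a linear mixed model (LMM), the best predictor (BP) is a conditional expectation. Estimating its parameters gives an EBP. The price of this estimation is the excess of the MSPE over that of the BP, which we call the *regret*.

Li, Zhang and Jiang (2026, Theorem 3), hereafter LZJ, showed that the regret tends to zero when the EBP uses a truncated consistent root of the likelihood equations. They let the number of areas, $m$, tend to infinity, with bounded sample sizes and covariates, information of order $m$, and a nonsingular random-effect covariance matrix. Their own application is far from this setting. It has 25,391 lambs in 159 cells, 65 of which contain fewer than five rams, and the estimated correlation of the random effects is $-0.9918$.

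The sharpest related results known to us are the second-order MSPE expansions of Prasad and Rao (1990), Datta and Lahiri (2000) and Das, Jiang and Rao (2004). These are asymptotic, hold at interior parameter values, and concern particular estimators. Lyu and Welsh (2022) allow the cluster sizes to diverge. Ekvall and Bottai (2025) give finite-sample results that hold up to the boundary, for score statistics rather than prediction. Efron and Morris (1972) computed finite-sample regret for balanced data. Nonparametric empirical Bayes theory (Soloff, Guntuboyina and Sen 2021; Chen and Wu 2026) allows non-normal random effects, which we do not. It assumes known sampling variances of a common order, and bounds the regret averaged over the units.

We ask how small the regret of a given area can be under a given design, and answer this up to a universal constant. The number of areas, the sample sizes, the treatment allocation, the number and values of the covariates, and the variance components are all unrestricted. In particular, whenever any predictor is uniformly asymptotically optimal, so is the proposed EBP, at the best possible rate.

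Several ideas are borrowed. Estimation by pairwise tests goes back to Le Cam (1973) and Birgé (1983), and our criterion is modelled on the $\rho$-estimators of Baraud, Birgé and Sart (2017). Donoho and Liu (1991) described minimax risk over convex classes by a modulus of continuity. Their result is for linear functionals, whereas the weights of the BP are nonlinear in the variance components; Lemma 3 deals with this. Our covering argument separates large and small directions, as Clarkson, Wang and Woodruff (2019) do for robust regression, and then covers a rational image (compare Zhang and Kileel 2023).

Section 2 describes the model. Section 3 defines the EBP and states its optimality. Section 4 compares it with maximum likelihood. Proofs and concluding remarks are in the supplementary material.

## 2 Best prediction under linear mixed models

The potential outcomes of unit $j\le N_i$ in area $i\le m$ are
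$$Y_{ij}(r)=x_{ij}'(\beta_0+r\beta_1)+\alpha_{i0}+r\alpha_{i1}+\epsilon_{ij}(r),\qquad r=0,1,$$
with known $x_{ij}\in\mathbb R^p$. The vectors $(\alpha_{i0},\alpha_{i1})'\sim N(0,G)$ and the errors $\epsilon_{ij}(r)\sim N(0,\tau^2)$ are mutually independent. They are also independent of the sample and the treatment assignments, on which we condition. The target is
$$d_i=N_i^{-1}\sum_{j=1}^{N_i}\{Y_{ij}(1)-Y_{ij}(0)\}.$$

Area $i$ has $n_{1i}$ treated and $n_{0i}$ control units in the sample. Put $n_i=n_{0i}+n_{1i}$ and $n=\sum_in_i$. The observed outcomes satisfy $Y=X\beta+Z\alpha+\epsilon$, with $\beta\in\mathbb R^{2p}$. Our only standing condition on the design is $\operatorname{rank}(X)=2p<n$. The parameter is $\psi=(\beta,\theta)$, where
$$\theta\in\Theta=\{(G,\tau^2):G\succeq0,\ \tau^2>0\}.$$
With $\tilde d_i=\mathrm E_\psi(d_i|Y)$ denoting the BP, the regret of a predictor $\check d_i$ is
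$$r_i(\check d_i;\psi)=\mathrm{MSPE}(\check d_i)-\mathrm{MSPE}(\tilde d_i)=\mathrm E(\check d_i-\tilde d_i)^2 .$$

Let the columns of $K$ be an orthonormal basis of the null space of $X'$, and let $z=K'Y\sim N(0,V_\theta)$. Let $a_i'Y$ be the ordinary least squares estimator of $\mathrm E(d_i)$. Put $e=d_i-a_i'Y$, $c_\theta=\mathrm{Cov}(z,e)$ and $w_\theta=V_\theta^{-1}c_\theta$. Both $V_\theta$ and $c_\theta$ are linear in $\theta$. Replacing $\beta$ in the BP by its generalized least squares (GLS) estimator gives the best linear unbiased predictor (Henderson 1975),
$$\bar d_i(\theta)=a_i'Y+w_\theta'z .$$
Let $M_i(\theta)$ be its MSPE and $g_i(\theta)$ its regret; the latter is the usual $g_2$ term of small area estimation. The error $\bar d_i(\theta)-d_i$ is independent of $z$. Hence, for any function $\hat\theta$ of $z$ (Kackar and Harville 1984),
$$r_i\{\bar d_i(\hat\theta);\psi\}=g_i(\theta)+\mathrm E\{(w_{\hat\theta}-w_\theta)'z\}^2. \tag{1}$$

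Write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. For $\theta,\eta\in\Theta$, define
$$H=V_\theta^{-1/2}V_\eta V_\theta^{-1/2}-I,\qquad U=H(2I+H)^{-1},\qquad \delta(\theta,\eta)=\|U\|_F,$$
$$J_i(\theta,\eta)=(w_\eta-w_\theta)'(V_\theta^{-1}+V_\eta^{-1})^{-1}(w_\eta-w_\theta)=M_i(\theta+\eta)-M_i(\theta)-M_i(\eta).$$
Here $\delta$ measures how well the data separate $\theta$ from $\eta$, and $J_i$ measures how much their difference matters for area $i$. The local modulus is
$$\omega_i(\theta)=\sup\{J_i(\theta,\eta):\eta\in\Theta,\ \delta(\theta,\eta)\le1/2\}.$$

## 3 Estimation, prediction and optimality

### 3.1 Estimation of variance components

Regret has the units of a variance, so a worst case must be taken relative to a scale. Fix any nonzero $B\succeq0$, and put $\kappa(\theta)=\operatorname{tr}(BV_\theta)$ and $\hat\kappa=z'Bz$. The choice $B=I$ gives the total variance of $z$. If $n_w=n-\operatorname{rank}(X,Z)\ge1$, we may instead take $B=P/n_w$, where $P$ projects onto the null space of $Z'K$. This gives $\kappa(\theta)=\tau^2$.

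With $\xi=V_\theta^{-1/2}z$, the evidence against $\theta$ in favour of $\eta$ is measured by
$$t(\theta,\eta)=\xi'\left(U-\tfrac34U^2\right)\xi-\operatorname{tr}U+\tfrac14\operatorname{tr}U^2 .$$
Define
$$T(\theta)=\sup_{\eta\in\Theta}t(\theta,\eta)\ge0,\qquad S(\theta)=T(\theta)+\log^2\{1+\kappa(\theta)/\hat\kappa\}.$$
Let $\hat\theta$ be any measurable function of $z$ with
$$S(\hat\theta)\le\inf_\Theta S+1. \tag{2}$$
Such a function exists because $S$ is continuous in $\theta$. The proposed EBP is $\hat d_i=\bar d_i(\hat\theta)$. The same $\hat\theta$ serves all areas.

### 3.2 Minimax optimality of EBP

Define
$$\mathcal R_i=\inf_{\check d_i}\sup_\psi\frac{r_i(\check d_i;\psi)}{\kappa(\theta)},\qquad \Omega_i=\sup_{\theta\in\Theta}\frac{g_i(\theta)+\omega_i(\theta)}{\kappa(\theta)},$$
where the infimum is over all predictors. The letters $c,C$ denote positive constants, which are universal unless stated otherwise.

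**Theorem 1.** *For every design, every $B$ and every area $i$,*
$$\frac{\Omega_i}{8}\le\mathcal R_i\le\sup_\psi\frac{r_i(\hat d_i;\psi)}{\kappa(\theta)}\le C\,\Omega_i .$$
*Consequently, for every $\psi$ and every predictor $\check d_i$,*
$$\mathrm{MSPE}(\hat d_i)-\mathrm{MSPE}(\check d_i)\le8C\,\mathcal R_i\,\kappa(\theta).$$

**Note.** The inequalities hold in $[0,\infty]$. If $M_i\le D\kappa$ on $\Theta$, then $\Omega_i\le5D$. Indeed, $g_i\le M_i$ and $J_i(\theta,\eta)\le M_i(\theta+\eta)$, while $\kappa(\eta)\le3\kappa(\theta)$ whenever $\delta(\theta,\eta)\le1/2$.

The EBP also adapts to the individual parameter value. Let
$$\nu(\theta)=\inf\{\|H\|_F^2/\|H\|^2:\eta\in\Theta,\ H\ne0\}\ge1 .$$
This is an effective number of degrees of freedom. The same ratio governs the normal approximations of Ekvall and Bottai (2025).

**Theorem 2.** *For every design, every $\psi$ and every integer $l\ge1$,*
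$$r_i(\hat d_i;\psi)\le g_i(\theta)+C_l\{\omega_i(\theta)+\nu(\theta)^{-l}\,\Omega_i\kappa(\theta)\},$$
*where $C_l$ depends only on $l$. Conversely, every predictor satisfies*
$$\sup_{\beta}\ \sup_{\eta:\,\delta(\theta,\eta)\le1/2}r_i\{\check d_i;(\beta,\eta)\}\ge\{g_i(\theta)+\omega_i(\theta)\}/4 .$$

Theorems 1 and 2 are proved in Section S2 of the supplement.

### 3.3 Explicit rates

In this subsection $\kappa(\theta)=\tau^2$. Define the effective number of areas from which area $i$ can borrow strength by
$$m_i=\sum_{j=1}^m\min(1,n_j/n_i)^2 .$$

**Theorem 3.** *Suppose that $x_{ij}=1$, $n\ge3m$, and $\min(n_{0j},n_{1j})\ge\pi_0n_j>0$ for all $j$. Then, with constants depending only on $\pi_0$,*
$$\frac{c}{n_im_i}\le\mathcal R_i\le\sup_\psi\frac{r_i(\hat d_i;\psi)}{\tau^2}\le\frac{C}{n_im_i}.$$

The next result allows arbitrary covariates. Call a linear predictor of $d_i$ *direct* if its error involves neither $\beta$ nor $\alpha$. Take any set of areas that have direct predictors. Let $\Gamma$ be the covariance matrix of the errors of these predictors, and let $\hat d,\tilde d$ be the corresponding vectors of EBPs and BPs.

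**Theorem 4.** *For every design with $n_w\ge1$ and every $\psi$,*
$$\mathrm E\{(\hat d-\tilde d)'\Gamma^{-1}(\hat d-\tilde d)\}\le2p+C(1+m/n_w).$$

With area-level covariates, the difference of the two sample means is direct. Theorem 4 then gives
$$\sum_{i:\,n_{0i}n_{1i}>0}\frac{r_i(\hat d_i;\psi)}{\tau^2(1/n_{0i}+1/n_{1i})}\le2p+C(1+m/n_w).$$
Thus, for fixed $p$ and $n_w\ge m$, the total standardized regret is bounded, however numerous and unbalanced the areas are. Theorems 3 and 4 are proved in Section S3.

## 4 Comparison with maximum likelihood

### 4.1 One large area

Take $x_{ij}=1$. Let areas $1,\dots,m$ each have one treated and one control unit, and add one area with $L\ge m$ units of each kind. By Theorem 3, $r_i(\hat d_i;\psi)\le C\tau^2/m$ for all $\psi$ and $1\le i\le m$, when $m\ge3$.

Let $\check\theta$ be any global maximizer of the likelihood (ML) or of the restricted likelihood (REML). Put $L_*=L$ for ML and $L_*=m$ for REML.

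**Theorem 5.** *For all sufficiently large $m$ and all $L\ge m$, there is an interior point $\psi$ with $\tau^2=1$ such that*
$$\max_{1\le i\le m}r_i\{\bar d_i(\check\theta);\psi\}\ge c\min\{1,(\log L_*)/m\}.$$
*For ML with $L\ge e^m$, this point does not depend on $m$ or $L$.*

Both methods therefore lose a factor $\log m$ when $L=m$. When $L\ge e^m$, the ML-based EBP is not asymptotically optimal. The large area draws the estimate of $G$ towards a singular matrix.

### 4.2 Regular designs

The following conditions are those of LZJ's Theorem 3, with the assignments held fixed.

**Proposition 1.** *Let $m\to\infty$ with $p$ and $\psi$ fixed and $G\succ0$. Suppose that $n_i$ and $x_{ij}$ are bounded, and that the Fisher information for $\psi$ is at least a positive multiple of $mI$.*

*(a) If $B=I$, then $r_i(\hat d_i;\psi)=O(1/m)$, uniformly in $i$.*

*(b) For any $B$, a $\sqrt m$-consistent root $\check\theta(z)$ of the ML equations satisfies (2) with probability tending to one.*

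One may thus use the likelihood root whenever it satisfies (2), and another solution of (2) otherwise. The result has all the guarantees of Section 3, and in regular designs it equals the EBP of LZJ with probability tending to one. Theorem 5 and Proposition 1 are proved in Section S4.

# Supplementary Material

## S1 Some technical derivations

### S1.1 Identities

We drop the area index where possible. Given $\theta,\eta$, choose coordinates in which $V_\theta=I$ and $V_\eta=\operatorname{diag}(v_j)$. Let $\xi_j$ and $\zeta_j$ be the coordinates of $z$ and $w_\eta-w_\theta$, and put $u_j=(v_j-1)/(v_j+1)$. Then
$$\delta^2=\sum_ju_j^2,\qquad J=\sum_j\frac{v_j\zeta_j^2}{1+v_j}.$$
If $\delta\le1/2$, then $1/3\le v_j\le3$ and $\|H\|_F\le2$. By the linearity of $V$ and $c$,
$$(w_{(1-s)\theta+s\eta}-w_\theta)_j=\frac{sv_j\zeta_j}{1-s+sv_j},\qquad0\le s\le1. \tag{3}$$
Define
$$\Delta(\theta,\eta)=z'(V_\theta^{-1}-V_\eta^{-1})(V_\theta^{-1}+V_\eta^{-1})^{-1}(V_\theta^{-1}-V_\eta^{-1})z=\sum_j\frac{1+v_j}{v_j}u_j^2\xi_j^2 .$$
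Interchanging $\theta$ and $\eta$ replaces $u_j$ by $-u_j$ and $\xi_j^2$ by $\xi_j^2/v_j$. Therefore
$$t(\theta,\eta)+t(\eta,\theta)=\tfrac14\Delta(\theta,\eta)+\tfrac12\delta^2(\theta,\eta). \tag{4}$$
Also, with $Q(A)=\xi'A\xi-\operatorname{tr}A$,
$$t(\theta,\eta)=Q(U-\tfrac34U^2)-\tfrac12\delta^2(\theta,\eta). \tag{5}$$

### S1.2 A covering bound

We use the theorem of Warren (1968): $L\ge k$ real polynomials of degree at most $D\ge1$ in $k$ variables take at most $(4eDL/k)^k$ sign patterns in $\{-1,1\}^L$.

**Lemma 1.** *Let $\mathcal L$ be a linear space of dimension at most four, consisting of matrices $A=[H,b]$ with $H$ symmetric and $b$ a column. Put $\Psi(A)=(2I+H)^{-1}A$. For $r\ge1$ and $0<\varepsilon\le1$, the set*
$$\{\Psi(A):A\in\mathcal L,\ H\succeq-I,\ \|\Psi(A)\|_F\le r\}$$
*has Frobenius $\varepsilon$-covering number at most $(Cr/\varepsilon)^C$, whatever the size of the matrices.*

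*Proof.* Take finitely many admissible matrices whose images are $\varepsilon$-separated. Among them, choose a basis $A_1,\dots,A_k$ of their span with maximal volume. By Cramer's rule, each of the matrices equals $A(s)=\sum_js_jA_j$ for some $s\in[-1,1]^k$.

Let $P_j$ project onto the eigenvectors of $H_j$ with eigenvalue above 2. Each such eigenvalue contributes at least $1/4$ to $\|\Psi(A_j)\|_F^2$, so $\operatorname{rank}P_j\le4r^2$. Moreover, $\|(I-P_j)A_j\|_F\le4r$. Write $A(s)=A^+(s)+A^-(s)$, where $A^+(s)=\sum_js_jP_jA_j$.

Cover $[-1,1]^k$ by at most $(Cr^2/\varepsilon)^k$ cubes of side $\varepsilon/(64kr^2)$. It suffices to bound the number $N$ of our points in one cube. Fix $s^0$ in that cube, and put $\tilde A(s)=A^+(s)+A^-(s^0)$, with symmetric block $\tilde H(s)$. At the $N$ points, $\|\tilde A-A\|_F\le\varepsilon/(16r)$. Hence $2I+\tilde H\succeq I/2$, and
$$\|\Psi(\tilde A)-\Psi(A)\|_F=\|(2I+\tilde H)^{-1}\{\tilde A-A-(\tilde H-H)\Psi(A)\}\|_F\le\varepsilon/4 .$$
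The $N$ matrices $\Psi(\tilde A)$ are thus $\varepsilon/2$-separated and have norm at most $2r$.

The columns of $A^+(s)$ lie in a fixed subspace of dimension at most $16r^2$. After an orthogonal transformation of the rows, at most $16r^2$ rows of $[2I+\tilde H(s),\tilde A(s)]$ depend on $s$, and they do so affinely. By Cramer's rule, $\det\{2I+\tilde H(s)\}$ and the entries of $\det\{2I+\tilde H(s)\}\Psi\{\tilde A(s)\}$ are polynomials of degree at most $16r^2$. The determinant is positive at the $N$ points.

Any two of the $N$ vectors $(\Psi(\tilde A),r)$ span a parallelogram of area at least $r\varepsilon/2$, and their squared lengths are at most $5r^2$. They therefore form an angle of at least $\varepsilon/(10r)$. A standard Gaussian linear functional gives them opposite signs with probability at least $\varepsilon/(32r)$. By a union bound, some $k+\lceil64(r/\varepsilon)\log N\rceil$ functionals give all $N$ vectors distinct sign patterns, with no zeros. Multiply these functionals by the determinant and apply Warren's theorem:
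$$N\le\{Cr^3\varepsilon^{-1}(1+\log N)\}^k .$$
This implies $N\le(Cr/\varepsilon)^C$. ∎

We also use a standard chaining fact. Let $X_s$ be a continuous process on a set with covering numbers at most $(Cr/\varepsilon)^C$, and suppose that
$$\mathrm P\{|X_s-X_{s'}|>C(1+x)|s-s'|\}\le e^{-x}\qquad(x\ge0).$$
Put $h=\log(2r)$. Then, with probability at least $1-e^{-x}$, every $X_s$ is within $C(h+x)$ of the value of $X$ at some point of a fixed 1-net of size at most $e^{Ch}$. To see this, take a union bound over the links between successive $2^{-q}$-nets, and sum the resulting bounds $C2^{-q}(h+q+x)$.

### S1.3 Moments of the estimator

**Lemma 2.** *Let $\theta$ be the true value, and put*
$$\Lambda=1+\delta^2(\theta,\hat\theta)+\Delta(\theta,\hat\theta)+\kappa(\hat\theta)/\kappa(\theta).$$
*Then $\mathrm E\,T(\theta)^l\le C_l$ and $\mathrm E\Lambda^l\le C_l$ for every $l\ge1$.*

*Proof.* The Hanson–Wright inequality (Rudelson and Vershynin 2013) gives
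$$\mathrm P\{|Q(A)|>C(\|A\|_F\sqrt x+\|A\|x)\}\le2e^{-x}.$$
The matrix $H$ is linear in $\eta-\theta$, and $\|U\|\le1$. The map $U\mapsto U-\frac34U^2$ is Lipschitz in Frobenius norm on $\|U\|\le1$. Apply Lemma 1 with $b=0$, the chaining fact, and a union bound over the 1-net. For $r=2^q$, $q\ge0$, we obtain, with probability at least $1-e^{-x-q-1}$,
$$\sup_{\delta(\theta,\eta)\le r}Q(U-\tfrac34U^2)\le C\{r\sqrt{1+q+x}+1+q+x\}\le\frac{r^2}{16}+C(1+x).$$
Every $\eta$ is covered by some such $r$ with $r^2\le1+4\delta^2$. By (5), $\mathrm P\{T(\theta)>C(1+x)\}\le e^{-x}$.

The ratio $\hat\kappa/\kappa(\theta)$ is a convex combination of $\chi_1^2$ variables. By Jensen's inequality, its positive moments and its moment of order $-1/4$ are bounded. Hence $\chi=\log\{1+\kappa(\theta)/\hat\kappa\}$ has bounded moments of all orders. By (2) and (4),
$$\tfrac14\Delta(\theta,\hat\theta)+\tfrac12\delta^2(\theta,\hat\theta)\le T(\theta)+T(\hat\theta)\le2T(\theta)+\chi^2+1 .$$
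Inequality (2) also gives $\log\{1+\kappa(\hat\theta)/\hat\kappa\}\le\sqrt{T(\theta)+1}+\chi$. Therefore
$$\kappa(\hat\theta)\le e^{\sqrt{T(\theta)+1}}\{\kappa(\theta)+\hat\kappa\}.$$
The exponential tail of $T(\theta)$ completes the proof. ∎

## S2 Proofs of Theorem 1 and Theorem 2

### S2.1 From local to global comparisons

The estimator may be wrong by an enormous factor in a few directions. Part (a) below shows that the effect on prediction is nevertheless controlled by the local modulus.

**Lemma 3.** *Write $\delta=\delta(\theta,\eta)$.*

*(a) For all $\theta,\eta$, we have $J(\theta,\eta)\le C(1+\delta)^4\,\Omega\max\{\kappa(\theta),\kappa(\eta)\}$.*

*(b) If $\delta^2<\nu(\theta)/25$, then $\|H\|\le1/2$ and $J(\theta,\eta)\le C(1+\delta)^2\omega(\theta)$.*

*Proof.* (a) For $s>0$, put $\theta_s=(\theta+s\eta)/(1+s)$. Its covariance matrix has diagonal entries $(1+sv_j)/(1+s)$, and
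$$\left|\frac{d}{d\log s}\log\frac{1+sv_j}{1+s}\right|=\frac{s|v_j-1|}{(1+sv_j)(1+s)}\le|u_j| .$$
Let $\varepsilon=1/(1+\delta)$ and $s'=se^\varepsilon$. Since $|v-1|/(v+1)\le|\log v|/2$, we have $\delta(\theta_s,\theta_{s'})\le\varepsilon\delta/2\le1/2$. Hence
$$J(\theta_s,\theta_{s'})\le\Omega\,\kappa(\theta_s)\le\Omega\max\{\kappa(\theta),\kappa(\eta)\}.$$

Consider a coordinate with $1/3\le sv_j\le3$. By (3), the weights of $\theta_s$ and $\theta_{s'}$ differ in this coordinate by
$$\left(\frac{s'v_j}{1+s'v_j}-\frac{sv_j}{1+sv_j}\right)|\zeta_j|\ge c\varepsilon|\zeta_j| .$$
The corresponding entry of $(V_{\theta_s}^{-1}+V_{\theta_{s'}}^{-1})^{-1}$ is at least $1/\{4(1+s)\}\ge v_j/\{12(1+v_j)\}$. Thus, for every $s>0$,
$$\sum_{j:\,1/3\le sv_j\le3}\frac{v_j\zeta_j^2}{1+v_j}\le C(1+\delta)^2\,\Omega\max\{\kappa(\theta),\kappa(\eta)\}.$$
The choice $s=1$ covers all coordinates with $|u_j|\le1/2$. At most $4\delta^2$ coordinates remain, and each is covered by $s=1/v_j$. Adding these inequalities proves (a).

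(b) Suppose that $\|H\|>1/2$, and put $s=1/(2\|H\|)<1$. Shrinking $H$ to $sH$ decreases every $|u_j|$. Hence $\delta^2\ge\|sH\|_F^2/(5/2)^2\ge\nu/25$, a contradiction. So $\|H\|\le1/2$.

Now put $s=1/\{4(1+\delta)\}$ and $\eta_s=(1-s)\theta+s\eta$. Then $\delta(\theta,\eta_s)\le5s\delta/3\le1/2$. By (3),
$$\omega(\theta)\ge J(\theta,\eta_s)\ge s^2|\zeta|^2/27\ge s^2J(\theta,\eta)/27 .\qquad∎$$

### S2.2 Upper bounds

Put $A=\omega(\theta)+\nu^{-l}\Omega\kappa(\theta)$, which we may assume finite. Use Lemma 3(b) if $\delta^2(\theta,\hat\theta)<\nu/25$. Otherwise, use Lemma 3(a) together with $1\le(25\Lambda/\nu)^l$. In both cases,
$$J(\theta,\hat\theta)\le C_l\Lambda^{l+3}A. \tag{6}$$
If $A=0$, then $w_{\hat\theta}=w_\theta$ and we are done. Assume that $A>0$.

It remains to handle the dependence between $\hat\theta$ and $z$. For $\eta\in\Theta$, put
$$b=V_\theta^{-1/2}(c_\eta-V_\eta w_\theta),\qquad y=(2I+H)^{-1}b .$$
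The pair $[H,b]$ is linear in $\eta-\theta$, because $c_\theta=V_\theta w_\theta$. In diagonal coordinates, $b_j=v_j\zeta_j$ and $y_j=v_j\zeta_j/(1+v_j)$. Hence $|y|^2\le J$ and $\zeta_j=2y_j-u_j\zeta_j$. By the Cauchy–Schwarz inequality,
$$|(w_\eta-w_\theta)'z|\le2|\xi'y|+\{J(\theta,\eta)\Delta(\theta,\eta)\}^{1/2}. \tag{7}$$
At $\eta=\hat\theta$, the last term has second moment at most $C_lA$, by (6) and Lemma 2.

For $r\ge1$ and $s>0$, let
$$Z(r,s)=\sup\{|\xi'y|:\delta(\theta,\eta)\le r,\ |y|\le s\}.$$
Apply Lemma 1 to $[H,b/s]$. The chaining fact and Gaussian tail bounds on the 1-net give $\mathrm E\,Z(r,s)^4\le C(rs)^4$.

On the event $2^q\le\Lambda<2^{q+1}$, inequality (6) shows that $|\xi'y(\hat\theta)|\le Z(2^{q+1},s_q)$, where $s_q^2=C_l2^{(q+1)(l+3)}A$. The Cauchy–Schwarz inequality and Lemma 2 now give
$$\mathrm E\{\xi'y(\hat\theta)\}^2\le C_lA\sum_{q\ge0}2^{q(l+5)}\,\mathrm P(\Lambda\ge2^q)^{1/2}\le C_lA .$$
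With (1) and (7), this proves the upper bound of Theorem 2. Since $\nu\ge1$, the upper bound of Theorem 1 follows on taking $l=1$.

### S2.3 Lower bounds

Let $p_\theta$ be the density of $z$, and suppose that $\delta(\theta,\eta)\le1/2$. Put $D(z)=(w_\eta-w_\theta)'z$. We first show that
$$\int\frac{p_\theta p_\eta}{p_\theta+p_\eta}D^2\ge\frac{J(\theta,\eta)}2. \tag{8}$$
The affinity $\mathcal A=\int\sqrt{p_\theta p_\eta}$ satisfies $\mathcal A^2=\prod_j(1-u_j^2)^{1/2}\ge\sqrt3/2$. Direct calculation gives
$$\int\sqrt{p_\theta p_\eta}\,D^2=2\mathcal AJ,\qquad\int(p_\theta+p_\eta)D^2=\sum_j(1+v_j)\zeta_j^2\le\tfrac{16}3J .$$
By the Cauchy–Schwarz inequality, the left side of (8) is at least $\frac34\mathcal A^2J\ge J/2$.

We remove $\beta$ by the usual Hunt–Stein averaging. Let $\beta+o$ be the ordinary least squares estimator of $\beta$. Any predictor can be written as $a_i'Y+f(\beta+o,z)$, and the law of $(o,z,e)$ is free of $\beta$. We may assume that its MSPE is bounded in $\beta$ at both $\theta$ and $\eta$.

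Average the MSPE over $\beta\in[-L,L]^{2p}$, and keep only the part where $|o|_\infty\le R$ and $|\beta+o|_\infty\le L-R$. Jensen's inequality gives
$$\sup_\beta\mathrm{MSPE}\ge(1-R/L)^{2p}\,\mathrm E_\theta\big[1_{\{|o|_\infty\le R\}}\{f_L(z)-e\}^2\big],$$
where $f_L(z)$ is the average of $f(\cdot,z)$ over $[-(L-R),L-R]^{2p}$.

Add the same inequality for $\eta$, and take the infimum over all functions of $z$ in place of $f_L$. Let $L\to\infty$ and then $R\to\infty$. The infimum is found by minimizing a quadratic for each $z$, so monotone convergence applies. Its limit is $M(\theta)+M(\eta)$ plus the left side of (8). Subtracting the MSPEs of the two BPs, which are free of $\beta$, yields
$$\sup_\beta r\{\check d;(\beta,\theta)\}+\sup_\beta r\{\check d;(\beta,\eta)\}\ge g(\theta)+g(\eta)+J(\theta,\eta)/2 .$$
This proves the lower bound of Theorem 2. Since $\kappa(\eta)\le3\kappa(\theta)$, it also gives $4\mathcal R\,\kappa(\theta)\ge\{g(\theta)+\omega(\theta)\}/2$. Theorem 1 follows. ∎

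## S3 Proofs of Theorem 3 and Theorem 4

### S3.1 Proof of Theorem 3

Here and in Section S4.1, $G$ denotes the covariance matrix of $(\alpha_{j0},\alpha_{j0}+\alpha_{j1})'$. This is a linear reparametrization of $\Theta$. The vector $\bar Y_j=(\bar Y_{j0},\bar Y_{j1})'$ of sample means in area $j$ is $N(\mu,A_j)$, where
$$A_j=G+\tau^2D_j,\qquad D_j=\operatorname{diag}(1/n_{0j},1/n_{1j}).$$
The BP is
$$\tilde d_i=\bar Y_{i1}-\bar Y_{i0}-\tau^2\ell'D_iA_i^{-1}(\bar Y_i-\mu),\qquad\ell=(-1+n_{0i}/N_i,\ 1-n_{1i}/N_i)', \tag{9}$$
and $\pi_0\le|\ell|\le\sqrt2$. With $s_j=\min(1,n_j/n_i)$, we have $A_j\preceq A_i/(\pi_0s_j)$.

*Upper bound.* We show that $\Omega_i\le C/(n_im_i)$. The difference of sample means gives $M_i\le C\tau^2/n_i$. By the Note after Theorem 1, we may therefore assume that $m_i$ exceeds any given constant.

The GLS estimator of $\mu$ has covariance matrix $(\sum_jA_j^{-1})^{-1}\preceq A_i/(\pi_0m_i)$. By (9), $g_i(\theta)\le C\tau^2/(n_im_i)$.

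Let $\delta(\theta,\eta)\le1/2$, and put $\rho=\tau_\eta^2/\tau^2$ and $E=G_\eta-\rho G$. Then $\rho\in[1/3,3]$ and $n_w(\rho-1)^2\le4$, where $n_w=n-2m\ge m$. The analogue of $H$ for the full vector $Y$ is the direct sum of $(\rho-1)I_{n_w}$ and the blocks
$$H_j=A_j^{-1/2}EA_j^{-1/2}+(\rho-1)I_2 .$$
The matrix $H$ is its compression to a subspace of codimension two. The full matrix therefore differs, by a matrix of rank at most four, from one of Frobenius norm at most 2. By the Eckart–Young theorem, $\sum_j\|H_j\|^2\le4$ after omitting at most four areas. Over the remaining areas,
$$\sum_j\|A_j^{-1/2}EA_j^{-1/2}\|^2\le16 .$$
Put $\lambda=\|A_i^{-1/2}EA_i^{-1/2}\|$. The $j$th term is at least $\pi_0^2s_j^2\lambda^2$, so $\lambda^2\le C/m_i$. In particular, $A_{i,\eta}=\rho A_i+E\succeq A_i/4$ once $m_i$ is large.

Use the BP of $\theta$ as a predictor under $\theta+\eta$. Since the MSPE of a fixed linear predictor is linear in the variance components, $J_i(\theta,\eta)$ is at most $g_i(\theta+\eta)$ plus the mean square, under $\eta$, of the difference between the two BPs. By (9), that mean square is
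$$\tau^4\,|A_{i,\eta}^{-1/2}EA_i^{-1}D_i\ell|^2\le C\tau^2\lambda^2/n_i .$$
Hence $\Omega_i\le C/(n_im_i)$, and Theorem 1 applies.

*Lower bound.* Take $\beta=0$ and $\tau^2=1$. Compare $G=I/n_i$ with $(1+s)I/n_i$, where $s=(2m_i)^{-1/2}$. Then $0\preceq H_j\preceq ss_jI$. The distance $\delta$, computed from $Y$ instead of $z$, satisfies $\delta^2\le s^2m_i/2=1/4$.

By (9), the two BPs have coefficient vectors on $\bar Y_i$ that differ by at least $cs$ in norm. Both covariance matrices of $\bar Y_i$ are at least $I/n_i$. Apply (8) with $Y$ in place of $z$. For any predictor, the sum of the two regrets is at least $cs^2/n_i$. ∎

### S3.2 Proof of Theorem 4

The vector of errors of the direct predictors is $F'\epsilon$ plus an independent contribution from the unobserved errors, for some fixed matrix $F$. Hence $\Gamma\succ\tau^2F'F$, and so $F\Gamma^{-1}F'\preceq\tau^{-2}I$. Each of the predictors below is the direct predictor minus $F'$ times the corresponding predictor of $\epsilon$.

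Let $\Sigma=\mathrm{Var}(Y)$. The BP, the best linear unbiased predictor and the EBP of $\epsilon$ are, respectively,
$$\tilde\epsilon=\tau^2\Sigma^{-1}(Y-X\beta),\qquad\bar\epsilon=\tau^2KV_\theta^{-1}z,\qquad\hat\epsilon=\hat\tau^2KV_{\hat\theta}^{-1}z .$$
It suffices to bound $\tau^{-2}\mathrm E|\hat\epsilon-\tilde\epsilon|^2$. The difference $\bar\epsilon-\tilde\epsilon$ is centred and independent of $z$. Since $\Sigma\succeq\tau^2I$,
$$\tau^{-2}\mathrm E|\bar\epsilon-\tilde\epsilon|^2=\tau^2\operatorname{tr}\{(X'\Sigma^{-1}X)^{-1}X'\Sigma^{-2}X\}\le2p .$$

On the range of $P$, every $V_\eta$ acts as $\tau_\eta^2I$. Thus, with $z_1=(I-P)z$,
$$K'(\hat\epsilon-\bar\epsilon)=\hat\tau^2(V_{\hat\theta}^{-1}-V_\theta^{-1})z_1+(\hat\tau^2-\tau^2)V_\theta^{-1}z_1 .$$
Put $\rho=\hat\tau^2/\tau^2$, so that $1+\rho\le\Lambda$. We have $(V_\theta^{-1}+V_{\hat\theta}^{-1})^{-1}\succeq\frac12\min(\tau^2,\hat\tau^2)I$. The squared norm of the first term, divided by $\tau^2$, is therefore at most $2\rho\max(1,\rho)\Delta(\theta,\hat\theta)\le2\Lambda^3$.

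For the second term the corresponding bound is $(\rho-1)^2z_1'V_\theta^{-1}z_1$. This quadratic form is chi-squared with at most $2m$ degrees of freedom. Also, $\delta^2(\theta,\hat\theta)\ge n_w(\rho-1)^2/(\rho+1)^2$, so $(\rho-1)^2\le\Lambda^3/n_w$. Lemma 2 and the Cauchy–Schwarz inequality finish the proof. ∎

## S4 Proofs of Theorem 5 and Proposition 1

### S4.1 Proof of Theorem 5

Take $\beta=0$, $\tau^2=1$ and $G=\gamma I$, where
$$\gamma^2=c_0\min\{1,(\log L_*)/m\}$$
and $c_0$ is a small constant. For large $m$, we have $1\le m\gamma^2\le c_0\log L_*$ and $\gamma\ge L_*^{-1/2}$. The constants $C_1,C_2,C_3$ below do not depend on $c_0$.

Let $\mathsf S$ be the centred sum-of-squares matrix of $\bar Y_1,\dots,\bar Y_m$. Let $y$ be the vector of means in the large area minus $m^{-1}\sum_{j\le m}\bar Y_j$. Let $s^2$ be the within-area variance estimate, with $n_w=2(L-1)$ degrees of freedom. These three statistics are independent. Put $m_*=m$ for ML and $m_*=m-1$ for REML.

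At a generic $(G,\tau^2)$, write $A=G+\tau^2I$, $E=G+\tau^2I/L$ and $F=E+A/m$. Up to a constant, minus twice the profile log-likelihood is
$$\Phi+\log\det E+y'F^{-1}y .$$
For REML, $\log\det F$ replaces $\log\det E$. Here $\Phi\ge0$ is
$$m_*\log\det A+\operatorname{tr}(A^{-1}\mathsf S)+n_w(\log\tau^2+s^2/\tau^2)$$
minus its minimum over unconstrained $A$ and $\tau^2$. The matrix $F$ lies between $G+\tau^2I/m$ and twice that matrix. In both cases, therefore, the log-determinant differs by a bounded amount from $\log\det(G+\tau^2I/L_*)$.

Let $a=(-1,1)'/\sqrt2$ and $a_\perp=(1,1)'/\sqrt2$. By independence and the central limit theorem, the event
$$\|\mathsf S/m_*-(1+\gamma)I\|\le m^{-1/2},\qquad|s^2-1|\le n_w^{-1/2},\qquad|y-\sqrt\gamma\,a_\perp|\le\sqrt\gamma/10$$
has probability at least $c$ for large $m$. We work on this event.

At the point $(G,\tau^2)=(yy',1)$, we have $\Phi\le Cm\gamma^2$ and $y'F^{-1}y\le1$. Comparing $\check\theta$ with this point gives
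$$\Phi(\check\theta)+\log\det(\check G+\check\tau^2I/L_*)+y'\check F^{-1}y\le C_1m\gamma^2+\log(\gamma/L_*). \tag{10}$$
With $h(x)=\log x+1/x-1$, this implies $n_wh(\check\tau^2/s^2)+2\log\check\tau^2\le C\log L$. Since $n_w=2(L-1)$, it follows that $\check\tau^2\in[1/2,2]$ for large $m$.

Let $\lambda_1\le\lambda_2$ be the eigenvalues of $\check G/\check\tau^2$, with unit eigenvectors $e_1,e_2$. Then (10) yields
$$\log\{(\lambda_1+1/L_*)(\lambda_2+1/L_*)\}+\frac{(e_1'y)^2}{4(\lambda_1+1/m)}\le C_2m\gamma^2+\log(\gamma/L_*). \tag{11}$$
If $C_2c_0\le1/4$, then $\lambda_1\lambda_2\le\gamma L_*^{-3/4}$. Hence $\lambda_1\le\gamma L_*^{-1/8}\le\gamma/2$.

Suppose that $\lambda_2>\gamma/2$ and $|e_1'a|<1/2$. Then $\lambda_1\le2L_*^{-3/4}$ and $(e_1'y)^2\ge\gamma/2$. The logarithm on the left of (11) is at least $\log\{\gamma/(2L_*)\}$. So (11) gives
$$\min(\gamma L_*^{3/4},\gamma m)\le C_3m\gamma^2 .$$
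This is impossible if $C_3\sqrt{c_0}<1$ and $m$ is large, because $\gamma L_*^{3/4}\ge L_*^{1/4}$ and $m\gamma^2\le\log L_*$.

Some eigenvector $e_j$ therefore has $\lambda_j\le\gamma/2$ and $|e_j'a|\ge1/2$. It follows that
$$\Xi=(I+\check G/\check\tau^2)^{-1}-(1+\gamma)^{-1}I$$
satisfies $|\Xi a|\ge\gamma/12$. By (9), $\bar d_i(\check\theta)-\tilde d_i$ equals $-\sqrt2(1-1/N_i)$ times the sum of $a'\Xi\bar Y_i$ and a term common to all small areas. Since $N_i\ge2$,
$$\sum_{i=1}^m\{\bar d_i(\check\theta)-\tilde d_i\}^2\ge\tfrac12a'\Xi\,\mathsf S\,\Xi a\ge cm\gamma^2 .$$
Taking expectations completes the proof. ∎

### S4.2 Proof of Proposition 1

Constants now depend on $\psi$ and on the assumed bounds. Put $h=\eta-\theta$, so that $\|H\|\le C|h|$. Passing from $Y$ to $z$ is a compression of codimension $2p$, which reduces the squared Frobenius norm by at most $C|h|^2$. The information condition therefore gives $\|H\|_F^2\asymp m|h|^2$, and $\nu\ge cm$.

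(a) The GLS formula gives $g_i=O(1/m)$. If $\delta\le1/2$, then $|h|^2=O(1/m)$ and $J\le C|b|^2$, with $b$ as in Section S2.2. The vector $b$ is the covariance of $\xi$ and $e-w_\theta'z$, extended linearly in the variance components and evaluated at $h$. Since $\theta$ is interior, $C|h|\theta\pm h\in\Theta$ for $h\neq0$, and so $|b|^2\le C|h|^2M_i(\theta)$.

The least squares predictor shows that $M_i(\eta)\le C|\eta|$ for all $\eta$. Hence $\omega_i=O(1/m)$. Also, $\kappa(\eta)\ge\|V_\eta\|_F\ge c|\eta|$, so $\Omega_i=O(1)$. As $\kappa(\theta)=O(m)$, Theorem 2 with $l=2$ gives the result.

(b) By (4) and Lemma 2, $\delta(\theta,\eta)=O_{\rm P}(1)$ uniformly over the $\eta$ with $S(\eta)\le S(\theta)$. By Lemma 3(b) and $\nu\ge cm$, these points have $\|H\|=o_{\rm P}(1)$ uniformly. The same holds for $\check\theta$. At all these points, the penalty in $S$ equals its value at $\theta$ up to $o_{\rm P}(1)$. Since $T\ge0$, it suffices to show that $T(\check\theta)=o_{\rm P}(1)$.

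Use coordinates in which $V_\theta=I$. Fix $b_0>0$, and let $\theta_1$ range over the points with $V_1=V_{\theta_1}=I+H_1$ and $\|H_1\|_F\le b_0$. For large $b_0$, this set contains $\check\theta$ with probability as close to one as desired. With $U$ still computed from $(\theta,\eta)$, put
$$R=(V_1+V_\eta)^{-1}=\{2I+(I-U)H_1\}^{-1}(I-U),\qquad F=\tfrac14V_1^{-1}+R-3RV_1R .$$
Then
$$t(\theta_1,\eta)=Q(F)-\operatorname{tr}(FH_1)-\tfrac12\delta^2(\theta_1,\eta),\qquad\delta(\theta_1,\eta)=\|I-2V_1^{1/2}RV_1^{1/2}\|_F .$$

For large $m$, we have $\|H_1\|\le1/2$. Both $F$ and $I-2V_1^{1/2}RV_1^{1/2}$ are then bounded in spectral norm and Lipschitz in $(U,H_1)$ in Frobenius norm. They vanish at $(0,0)$, and the second equals $U$ when $H_1=0$. The index $H_1$ adds at most four dimensions to the covering bound. The argument of Lemma 2 thus gives, uniformly in $\theta_1$ and $\eta$,
$$t(\theta_1,\eta)\le O_{\rm P}(1)-c\,\delta^2(\theta,\eta).$$
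We may therefore restrict attention to $\delta(\theta,\eta)\le r$, for a large fixed $r$.

In this range, $H$ and $H_1$ have bounded Frobenius norms and spectral norms $O(m^{-1/2})$. Write
$$F=\tfrac12V_1^{-1}(V_\eta-V_1)V_1^{-1}+F_2 .$$
The remainder $F_2$ is a convergent power series in $(H,H_1)$ with no terms of degree below two. Its Frobenius Lipschitz constant is thus $O(m^{-1/2})$. By chaining, $Q(F_2)-\operatorname{tr}(F_2H_1)=O_{\rm P}(m^{-1/2})$ uniformly.

The first part of $F$ contributes to $t(\theta_1,\eta)$ exactly the derivative of the restricted log-likelihood at $\theta_1$ in the direction $\eta-\theta_1$. At $\theta_1=\check\theta$, the derivative of the profile log-likelihood vanishes. The two log-likelihoods differ by $\frac12\log\det(X'\Sigma^{-1}X)$ and a constant, and the derivative of this term is $O(|\eta-\theta_1|)=O(m^{-1/2})$. Hence $T(\check\theta)=o_{\rm P}(1)$. ∎

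## S5 Extensions and concluding remarks

The proofs of Theorems 1 and 2 use only three features of the model:

- The data and the target are jointly normal, with $\mathrm{Var}(Y)$ nonsingular.
- Their mean is linear in an unrestricted $\beta$.
- Their covariance matrix is affine in a parameter ranging over a convex subset of $\mathbb R^k$.

Both theorems therefore hold for every such model, with constants depending additionally only on $k$. This includes the multiple-treatment model of LZJ, crossed random effects, and the Fay–Herriot model.

Our results are conditional on the assignments, so no propensity model is needed. If the assignments are independent across areas and the information condition holds in expectation, as in LZJ, then Hoeffding's inequality shows that it holds conditionally outside an event of exponentially small probability. Truncate $\hat d_i$ to $[-m,m]$, and set it to zero when $X$ is rank deficient. Proposition 1(a) then gives unconditional regret $O(1/m)$.

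Three limitations remain. Normality is assumed throughout. The universal constants have not been optimized. Finally, (2) is a nonconvex minimax problem over pairs of four-dimensional parameters, and we have not studied its computation.
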